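# The Optimism of Penalized Least Squares After Model Search: How Many Folds, and What the Bootstrap Estimates

Claude

*Autonomous unpublished manuscript*

A regression fitted with a nonconvex penalty, as in best subset selection, can jump when a few cases are removed. This article asks which resampling methods still measure its optimism, the excess of true over apparent prediction error. There are $p$ predictors with small leverages and bounded kurtosis, the errors are sub-Gaussian with unknown laws and variances bounded below, and the fit is a global minimizer. The penalty is arbitrary, apart from a condition that keeps the excess prediction error of order $p$. We prove that bias-corrected cross-validation with $V$ balanced folds estimates the *realized* optimism, less a term common to all rules, with error $o_P(p)$ whenever $\sqrt p\ll V\ll p$. No stability is assumed. Both ends of this range are necessary for a guarantee covering all penalties, which rules out ten-fold and leave-one-out cross-validation. For fixed designs with a correct linear model we also answer a question of Efron (2004). Averaged over the model, the nonparametric bootstrap gives, asymptotically, the degrees of freedom at *twice* the noise variance. Up to $o(p)$ this is at least $1/\sqrt2$ times the true value, and it can be an arbitrarily large multiple of it.

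KEY WORDS: Best subset selection; Covariance penalty; Degrees of freedom; Exchangeable pairs; Rao–Blackwellization; $V$-fold cross-validation.

## 1. INTRODUCTION

Consider a one-way layout with 100 large groups, standard normal errors, and all true means zero. The statistician uses $C_p$ to decide which means to estimate and sets the others to zero. On average 15.7 means are kept, but the search makes the fit more optimistic than this count suggests. Its degrees of freedom, in the covariance sense of Ye (1998) and Efron (2004), are

$$\mathrm{df}=100\,P\{\chi^2_3>2\}=57.2. \tag{1.1}$$

Neither standard nonparametric method finds this number. With large groups, deleting one case almost never changes the selection, so leave-one-out cross-validation simply counts the selected means. The nonparametric bootstrap errs in the other direction: Section 6 shows that its expectation tends to 80.1. How much should the data be perturbed?

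Efron (2004) showed that covariance penalties are Rao–Blackwellized forms of cross-validation, and left three related matters open. He warned that deleting single cases may be too gentle to reveal model selection, a difficulty for covariance estimation also raised by Denby, Landwehr, and Mallows (2004). He asked whether the optimism of the fit in hand can be estimated, or only its expectation. And he conjectured that his Rao–Blackwell relation extends to the ordinary nonparametric bootstrap.

We take up all three for global minimizers of penalized squared error, under the leverage, moment, and penalty conditions of Section 2. Prediction errors are summed over the $n$ cases, so that with $p$ predictors the natural size of a covariance penalty is $p$. The main result, Theorem 2, bounds the error of corrected $V$-fold cross-validation by a constant times

$$p\left\{\left(\frac{\sqrt p}{V}\right)^{1/2}+\left(\frac Vp\right)^{1/2}\right\}, \tag{1.2}$$

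plus terms for leverage and for imbalance of the folds. The quantity estimated is the realized optimism, less a term that cancels from every comparison of two rules. With randomly sampled cases the linear model may be wrong, the responses may be binary, and $p$ may be as large as a constant times $n/\log^4n$. Section 5 shows that the range $\sqrt p\ll V\ll p$ cannot be widened. Section 6 proves the summed form of the bootstrap conjecture for linear rules in our class, and shows what replaces it under model search.

It is well known that $V$-fold cross-validation estimates the average error of the $V$ reduced fits (Blum, Kalai, and Langford 1999). Passing to the full fit has required a stability assumption (Bousquet and Elisseeff 2002; Bayle, Bayle, Janson, and Mackey 2020) or convexity (Rahnama Rad and Maleki 2020). For general empirical risk minimizers, the bounds of Kearns and Ron (1999) are no smaller than the worst-case optimism itself, and Nachum, Urbanke, and Weinberger (2026) give lower bounds for cross-validation. Arlot and Lerasle (2016) analyzed the choice of $V$ for projection estimators. Breiman and Spector (1992) observed in simulations that leave-one-out does poorly after subset selection.

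For Gaussian errors of known variance more is available. Tibshirani (2015) and Mikkelsen and Hansen (2018) calculated the degrees of freedom due to search. Breiman (1992), Ye (1998), and Oliveira, Lei, and Tibshirani (2021) estimated risk by adding noise, and Bellec and Zhang (2021) bounded the error of Stein's estimate for weakly differentiable rules. The new step here is Theorem 1, which shows that the optimism of a global minimizer is stable even when the minimizer is not.

## 2. PENALIZED LEAST SQUARES AND ITS OPTIMISM

The cases $(x_i,y_i)$, $i=1,\ldots,n$, are independent, with $x_i\in\mathbb R^p$. Two designs are treated together. In a *fixed design* the $x_i$ are constants and $Ey_i=x_i'\beta_0$. In a *random design* the cases are identically distributed and $\beta_0$ gives the best linear predictor, no model being assumed. Either way the errors $\epsilon_i=y_i-x_i'\beta_0$ satisfy $E\{\epsilon_ix_i\}=0$. Choose coordinates so that

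$$\sum_iE\,x_ix_i'=I, \tag{2.1}$$

and write $\theta=\beta-\beta_0$. The squared error at case $i$ is $Q_i(\theta)=(\epsilon_i-x_i'\theta)^2$.

Given case weights $w_i\ge0$, the rule returns a global minimizer of

$$\sum_iw_iQ_i(\theta)+2\,\mathrm{pen}(\theta). \tag{2.2}$$

The penalty is a nonrandom lower semicontinuous function with values in $(-\infty,\infty]$. Ties are broken measurably, using only cases of positive weight. Unit weights give the full-data fit $\widehat\theta$.

We assume throughout that, for some constant $K\ge3$:

**(C1)** $|x_i|^2\le h\le1/\log^4n$, and $\operatorname{var}\{(x_i'\theta)^2\}\le K|\theta|^4/n^2$ for all $\theta$.

**(C2)** $E\{\exp(\epsilon_i^2/K)\mid x_i\}\le2$ and $\operatorname{var}(\epsilon_i\mid x_i)\ge1/K$.

**(C3)** There is a point $\theta^\circ$ of finite penalty, with $|\theta^\circ|\le K\sqrt p$, such that $\mathrm{pen}(\theta^\circ)\le\mathrm{pen}(\theta)+K\sqrt p\,|\theta|+Kp$ for all $\theta$.

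The leverage bound $h$ is at least $p/n$. The variance condition in (C1) is vacuous for fixed designs. Condition (C3) holds for a bounded charge per nonzero coefficient, for any closed constraint set coming within $K\sqrt p$ of $\beta_0$, and for any penalty with Lipschitz constant $K\sqrt p$.

The constants $c$, $C$, and those implied by $\lesssim$ and $O(\cdot)$ depend only on $K$, and $n$ is taken larger than such a constant. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_q$ for the $L^q$ norm, and

$$\gamma=\sqrt h\,\log n\le1/\log n. \tag{2.3}$$

The apparent error is $\mathrm{err}=\sum Q_i(\widehat\theta)$. The true error Err is the expectation of the same sum over an independent copy of the cases, with $\widehat\theta$ held fixed. Put

$$s_i=\epsilon_ix_i,\qquad Z=\sum s_i,\qquad G=\sum x_ix_i'.$$

Expanding the squares splits the optimism into two parts,

$$\mathrm{Err}-\mathrm{err}=O_0+O^+,$$
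$$O_0=\sum(E\epsilon_i^2-\epsilon_i^2),\qquad O^+=2Z'\widehat\theta+\widehat\theta{}'(I-G)\widehat\theta. \tag{2.4}$$

The term $O_0$ has mean zero and is the same for every rule. Our target is the *net optimism* $O^+$. In a fixed design its expectation is the covariance penalty $\Omega=2\sum\operatorname{cov}(\widehat\mu_i,y_i)$, where $\widehat\mu_i$ is the fitted value.

*Lemma 1.* If $M\succeq I/2$, then $z'\theta-\theta'M\theta/2-\mathrm{pen}(\theta)$ attains its maximum, and every maximizer satisfies $|\theta|\lesssim|z|+\|M\|^{1/2}\sqrt p$.

*Proof.* By (C3), any $\theta$ doing at least as well as $\theta^\circ$ has

$$|\theta|^2/4\le|z|(|\theta|+|\theta^\circ|)+\|M\||\theta^\circ|^2/2+K\sqrt p\,|\theta|+Kp.$$

This gives the bound, and semicontinuity gives attainment. ∎

Two standard facts will be used. Rosenthal's inequality gives $\|Z\|_q\lesssim\sqrt p$ for $q\le8$, and likewise for any subsum of the $s_i$. The matrix Bernstein inequality (Tropp 2012, thm. 1.4) says that independent, centered, symmetric $p\times p$ matrices with $\|A_i\|\le b$ and $\|\sum EA_i^2\|\le\nu$ satisfy

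$$P\Big\{\Big\|\sum A_i\Big\|\ge t\Big\}\le2p\exp\Big(-\frac{t^2}{2\nu+2bt/3}\Big). \tag{2.5}$$

In particular $E\|G-I\|^2\lesssim h\log n$.

## 3. THE OPTIMISM OF NEAR-MINIMIZERS

The fit $\widehat\theta$ maximizes

$$H(\theta)=Z'\theta-\theta'G\theta/2-\mathrm{pen}(\theta).$$

Let $\mathrm{gap}(\theta)=H(\widehat\theta)-H(\theta)$. Without convexity, a point with a small gap can lie far from $\widehat\theta$. We show that it nevertheless has nearly the same value of $Z'\theta$, the leading term in (2.4).

Let $\mathcal E$ be any event, determined by $x_1,\ldots,x_n$, on which $\|G-I\|\le1/2$. Write $\bar EX=E\{X1_{\mathcal E}\}$.

*Theorem 1.* Assume (C1)–(C3). For $0<\eta\le1/2$ and any random vector $\widetilde\theta$, however it depends on the data,

$$\bar E\,|Z'(\widetilde\theta-\widehat\theta)|\le C(\eta p^{3/2}+\gamma p)+\eta^{-1}\bar E\,\mathrm{gap}(\widetilde\theta). \tag{3.1}$$

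So an expected gap of $o(\sqrt p)$ changes $Z'\theta$ by only $o_P(p)$.

For the proof, define on $\mathcal E$ the convex function

$$\Phi(z)=\max_\theta\{z'\theta-\theta'G\theta/2-\mathrm{pen}(\theta)\}. \tag{3.2}$$

Let $a(z)$ be a maximizer, chosen as a measurable function of $z$ and $G$. It is a subgradient of $\Phi$, and $|a(z)|\lesssim|z|+\sqrt p$ by Lemma 1. Put $g(t)=Z'a(tZ)$. This function of $t$ can jump, but the next lemma expresses its mean through $\Phi(tZ)$, which cannot.

*Lemma 2.* There is a random variable $S$, not depending on $t$, with $\|S\|_2\lesssim\sqrt p$ and

$$t\,\bar Eg(t)=-\bar E\{S\,\Phi(tZ)\}+O(\gamma p),\qquad 1/2\le t\le3/2. \tag{3.3}$$

*Proof.* Draw $\epsilon_i^\dagger$ from the conditional law of $\epsilon_i$ given $x_i$, conditionally independently of everything else. Define

$$e_i=(\epsilon_i^\dagger-\epsilon_i)x_i,\qquad A=\Big(\frac12\sum Ee_ie_i'\Big)^{-1},$$
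$$c_i=e_i'A(Z+e_i/2),\qquad S=\sum c_i.$$

By (C2) the eigenvalues of $A$ lie in $[1/K,K]$. Separating the $i$th term of $Z$ gives

$$c_i=\sum_{j\ne i}e_i'As_j+b_i,\qquad b_i=\tfrac12(\epsilon_i^{\dagger2}-\epsilon_i^2)\,x_i'Ax_i. \tag{3.4}$$

We need three estimates.

First, the $e_i$ and $s_j$ are centered, so terms $e_i'As_j$ belonging to different unordered pairs are orthogonal. Their second moments sum to $O(p)$. The $b_i$ are independent and centered, with $\sum Eb_i^2\lesssim\sum E|x_i|^4\le hp$. Hence $\|S\|_2\lesssim\sqrt p$.

Second, write $M_i=e_ie_i'$. Because $\sum EM_i=2A^{-1}$,

$$\sum c_ie_i-2Z=\sum_{i\ne j}(M_i-EM_i)As_j-\sum_i(EM_i)As_i+\sum_ib_ie_i.$$

By the same orthogonality, the first sum on the right has second moment $\lesssim\sum E|e_i|^4\lesssim hp$. The second has second moment $\lesssim h^2p$. The squared length of the third is at most $\|G\|\sum b_i^2(\epsilon_i^\dagger-\epsilon_i)^2$, whose expectation on $\mathcal E$ is $\lesssim hp$. Thus

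$$\bar E\,\Big|\sum c_ie_i-2Z\Big|^2\lesssim hp. \tag{3.5}$$

Third, given $x_i$, the sum $\sum_{j\ne i}x_i'As_j$ satisfies the scalar Bernstein moment condition with variance $O(h)$ and scale $O(h)$. It is therefore at most $C\sqrt{h\log n}$ in absolute value, except with probability $n^{-21}$. Likewise $|\epsilon_i|$ and $|\epsilon_i^\dagger|$ are at most $C\sqrt{\log n}$. By (3.4),

$$P\{|c_i|>C\gamma\}\le n^{-20}. \tag{3.6}$$

Now interchange $\epsilon_i$ and $\epsilon_i^\dagger$. This preserves the joint law, the event $\mathcal E$, and the functions $\Phi$ and $a$. It exchanges $Z$ with $Z+e_i$ and reverses the signs of $e_i$ and $c_i$. Consequently

$$\sum_i\bar E\big\{c_i[\Phi(tZ+te_i)-\Phi(tZ)]\big\}=-2\bar E\{S\,\Phi(tZ)\}. \tag{3.7}$$

By convexity the bracket equals $te_i'a(tZ)+R_i$, where

$$0\le R_i\le te_i'\{a(tZ+te_i)-a(tZ)\}.$$

The same interchange, followed by the Cauchy–Schwarz inequality, gives

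$$\sum\bar ER_i\le-2t\,\bar E\Big\{\Big(\sum e_i\Big)'a(tZ)\Big\}\lesssim p.$$

The $R_i$ are nonnegative, so (3.6) yields $|\sum\bar Ec_iR_i|\lesssim\gamma p$. The exceptional events in (3.6) contribute $O(n^{-8})$ by Hölder's inequality, since $\|c_i\|_4\lesssim1$ and $\|R_i1_{\mathcal E}\|_4\lesssim\sqrt p$. By (3.5), the rest of the left side of (3.7) is $2t\bar Eg(t)+O(p\sqrt h)$. This proves (3.3). ∎

*Proof of Theorem 1.* The point $a((1\pm\eta)Z)$ maximizes $H(\theta)\pm\eta Z'\theta$. Comparing it with an arbitrary $\theta$ gives

$$g(1-\eta)-\mathrm{gap}(\theta)/\eta\le Z'\theta\le g(1+\eta)+\mathrm{gap}(\theta)/\eta.$$

Apply this to $\widetilde\theta$ and to $\widehat\theta$, whose gap is zero:

$$|Z'(\widetilde\theta-\widehat\theta)|\le g(1+\eta)-g(1-\eta)+\mathrm{gap}(\widetilde\theta)/\eta. \tag{3.8}$$

On $\mathcal E$,

$$|\Phi((1+\eta)Z)-\Phi((1-\eta)Z)|\lesssim\eta|Z|(|Z|+\sqrt p),$$

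and the right side has $L^2$ norm $O(\eta p)$. Subtract (3.3) at $1-\eta$ from (3.3) at $1+\eta$, and use $\|S\|_2\lesssim\sqrt p$ and $\bar E|g(t)|\lesssim p$. The result is

$$\bar E\{g(1+\eta)-g(1-\eta)\}\lesssim\eta p^{3/2}+\gamma p,$$

which with (3.8) gives (3.1). ∎

*Remark A.* The interchange is an instance of Stein's (1986) method of exchangeable pairs. Controlling a quantity through neighboring slopes of a convex function, as in (3.8), is a familiar device in statistical mechanics (Griffiths 1964). By itself that device works at most noise levels and can fail at a phase transition. Lemma 2 makes it work at the given noise level, even when the errors are discrete.

## 4. CROSS-VALIDATION

Partition the cases into fixed folds $F_1,\ldots,F_V$, with $2\le V\le n$, and put $v=1/V$. Let $\theta_k$ be the fit (2.2) with weight zero on $F_k$ and weight $1/(1-v)$ elsewhere. Burman's (1989) corrected cross-validation estimate of Err is $\mathrm{err}+\widehat O_V$, where

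$$\widehat O_V=\sum_{k=1}^V\Big\{\sum_{i\in F_k}Q_i(\theta_k)-v\sum_{i=1}^nQ_i(\theta_k)\Big\}. \tag{4.1}$$

It takes $V$ refits and no knowledge of the error distribution. The imbalance of the folds is measured by

$$\delta=\max_k\Big\|V\sum_{i\in F_k}E\,x_ix_i'-I\Big\|. \tag{4.2}$$

In a random design, fold sizes differing by at most one give $\delta\le V/n$.

*Theorem 2.* Assume (C1)–(C3) and $\delta\le1/4$. There is an event $\mathcal E$, determined by the predictors and of probability at least $1-1/n$, such that

$$\bar E\,|\widehat O_V-O^+|\le Cp\left\{\Big(\frac{\sqrt p}{V}\Big)^{1/2}+\Big(\frac Vp\Big)^{1/2}+\gamma+\delta\right\}. \tag{4.3}$$

In particular, if $\delta\to0$ and $\sqrt p\ll V\ll p$, then $(\widehat O_V-O^+)/p\to0$ in probability, uniformly over the distributions and penalties satisfying (C1)–(C3).

*Proof.* Let $Z_k$ and $G_k$ be the parts of $Z$ and $G$ coming from $F_k$, and put

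$$Z^{(k)}=\frac{Z-Z_k}{1-v},\qquad G^{(k)}=\frac{G-G_k}{1-v}.$$

Then $\theta_k$ maximizes the function $H_k$ obtained from $H$ by substituting $Z^{(k)}$ and $G^{(k)}$. The averages over $k$ of $Z^{(k)}$, $G^{(k)}$, and $H_k$ are $Z$, $G$, and $H$.

Let $\mathcal E_k=\{\|G^{(k)}-I\|\le1/2\}$ and $\mathcal E=\bigcap\mathcal E_k$. Because $\|EG^{(k)}-I\|\le\delta$, (2.5) gives

$$P(\mathcal E^c)\le2Vp\,e^{-c/h}\le1/n.$$

On $\mathcal E$ we have $\|G-I\|\le1/2$. By Lemma 1, both $\theta_k1_{\mathcal E_k}$ and $\widehat\theta1_{\mathcal E}$ have $L^4$ norm $O(\sqrt p)$.

Expanding (4.1) gives

$$\widehat O_V=v\sum_k\{2Z'\theta_k+\theta_k'(I-G)\theta_k\}+\sum_kr_k,$$
$$r_k=-2Z_k'\theta_k+\theta_k'(G_k-vI)\theta_k. \tag{4.4}$$

Condition on the cases outside $F_k$, which determine $\theta_k$ and $\mathcal E_k$. Then $Z_k'\theta_k$ has mean zero and variance $\lesssim v|\theta_k|^2$. The quadratic term of $r_k$ has mean at most $\delta v|\theta_k|^2$ in absolute value, and variance at most $K|F_k||\theta_k|^4/n^2$. Since $\sum|F_k|^{1/2}\le\sqrt{Vn}$ and $p\le n$,

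$$\sum_k\bar E|r_k|\lesssim\sqrt{Vp}+p\sqrt{V/n}+\delta p\lesssim\sqrt{Vp}+\delta p. \tag{4.5}$$

It follows that $\bar E|\widehat O_V|+\bar E|O^+|\lesssim p+\sqrt{Vp}$. This proves (4.3) when $V>p$, so assume $V\le p$.

The terms containing $I-G$ in (2.4) and (4.4) have expected absolute value $O(\gamma p)$ on $\mathcal E$. Therefore

$$\bar E|\widehat O_V-O^+|\le2v\sum_k\bar E|Z'(\theta_k-\widehat\theta)|+C(\sqrt{Vp}+\gamma p+\delta p). \tag{4.6}$$

Next we bound the gaps of the reduced fits. The $k$th summand of (4.1), after removal of the $\epsilon_i^2$ terms (which total zero), equals $2(1-v)\{H_k(\theta_k)-H(\theta_k)\}$. Also

$$H(\widehat\theta)=v\sum H_k(\widehat\theta)\le v\sum H_k(\theta_k).$$

Together these give the deterministic inequality

$$v\sum_k\mathrm{gap}(\theta_k)\le\frac{\widehat O_V}{2(V-1)}. \tag{4.7}$$

Its right side has expectation $O(p/V)$ on $\mathcal E$. Theorem 1 now bounds the first term on the right of (4.6) by a constant times

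$$\eta p^{3/2}+\gamma p+\frac p{V\eta}.$$

The choice $\eta=\frac12(V\sqrt p)^{-1/2}$ completes the proof. ∎

The first two terms of (4.3) balance at $V=p^{3/4}$, where they contribute $O(p^{7/8})$.

*Remark B.* For two rules A and B the term $O_0$ cancels. Under the asymptotic conditions of Theorem 2, the difference of their corrected cross-validation estimates is $\mathrm{Err}_A-\mathrm{Err}_B+o_P(p)$. The errors here are those of the two fits actually obtained.

*Remark C.* Suppose the penalty takes only the values $0$ and $\infty$, as for the best subset of a given size. Then the uncorrected estimate $\sum_k\sum_{i\in F_k}Q_i(\theta_k)$ exceeds $\mathrm{err}+\widehat O_V$ by $2v\sum\mathrm{gap}(\theta_k)$. By (4.7) this lies between $0$ and $\widehat O_V/(V-1)$. For such rules Theorem 2 therefore holds for ordinary $V$-fold cross-validation as well.

*Remark D.* In a fixed design, assigning the cases to folds independently and uniformly gives $\delta\lesssim\sqrt{Vh\log n}+Vh\log n$ with probability at least $1-1/n$, by (2.5). Such folds are thus balanced when $Vh\log n\to0$. Random designs need no restriction of this kind.

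## 5. TOO FEW FOLDS AND TOO MANY

Both limits on $V$ are needed, already in the Gaussian one-way layout. Take $p$ groups of size $m$, with $n=pm$ and $m\ge\log^4n$. Let $x_i$ be the indicator vector of the group of case $i$, divided by $\sqrt m$. Let $\beta_0=0$ and $\epsilon_i\sim\mathrm N(0,1)$. Then $G=I$, $Z\sim\mathrm N(0,I)$, and (C1)–(C2) hold with $h=1/m$ and $K=3$. List the cases group by group and deal them cyclically into $V$ folds. If $V$ divides $m$, then $\delta=0$.

*Theorem 3.* In this layout fix $L>0$ and let $p\to\infty$. Suppose that either

(a) $V\le L\sqrt p$ and $V$ divides $m$, or

(b) $V\ge p/L$ and $V$ divides $n$.

Then there are penalties satisfying (C3) with $K=3$, and a constant $c_L>0$, such that

$$\liminf P\{|\widehat O_V-O^+|\ge c_Lp\}\ge c_L. \tag{5.1}$$

For $V$ dividing $m$, Theorems 2 and 3 show that $\widehat O_V-O^+=o_P(p)$ uniformly over the penalties satisfying (C3) *if and only if* $\sqrt p\ll V\ll p$. Case (b) includes leave-one-out.

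*Proof.* Put $U_k=Z^{(k)}-Z=(vZ-Z_k)/(1-v)$, so that $\sum U_k=0$.

(a) Constrain $\theta$ to equal zero or to have length $2\sqrt p$. Since $G^{(k)}=I$, the fit from a score vector $z$ is $2\sqrt p\,z/|z|$ when $|z|^2>p$, and zero when $|z|^2<p$. Formula (4.4) becomes

$$\widehat O_V=2v(1-v)\sum_kZ^{(k)\prime}\theta_k-2(1-v)\sum_kZ_k'\theta_k.$$

The second sum has $L^1$ norm at most $2\sqrt{Vp}=o(p)$. Hence

$$\widehat O_V\ge2p\cdot v\,\#\{k:|Z^{(k)}|^2>p\}-o_P(p). \tag{5.2}$$

The event $p-\sqrt p/(2L)\le|Z|^2<p$ has positive limiting probability, and on it $O^+=0$. Each $U_k$ is independent of $Z$, with law $\mathrm N(0,I/(V-1))$. On the same event, therefore,

$$|Z^{(k)}|^2-|Z|^2=2Z'U_k+|U_k|^2=\frac{p\,(1+o_P(1))}{V-1}\ge\frac{\sqrt p}L(1+o_P(1)).$$

The folds are exchangeable, so the fraction of folds counted in (5.2) tends to one in probability there. Thus $\widehat O_V\ge p$ on a set of probability bounded away from zero on which $O^+=0$.

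(b) Constrain $\theta$ to $\{-1,1\}^p$, and set $\mathrm{pen}(\theta)=\log W_\theta$. The $W_\theta$ are independent standard exponential variables, independent of the data. Every realization satisfies (C3), with $\theta^\circ$ minimizing the penalty. It suffices to prove (5.1) with the $W_\theta$ random, since some realization then does at least as badly as the average.

All candidates have $(x_i'\theta)^2=1/m$, so the quadratic terms cancel, leaving

$$O^+=2Z'\widehat\theta,\qquad\widehat O_V=2(1-v)\sum_kU_k'(\theta_k-\widehat\theta). \tag{5.3}$$

Let $\pi(\theta)\propto e^{Z'\theta}$, a product distribution on $\{-1,1\}^p$, and let $T_\theta=W_\theta/\pi(\theta)$. Then $\widehat\theta$ minimizes $T_\theta$, while $\theta_k$ minimizes $T_\theta e^{-U_k'\theta}$. This is the exponential race behind Gumbel-max sampling (see Maddison, Tarlow, and Minka 2014). Given the data, $\widehat\theta$ has law $\pi$, and the winning time $T$ is an independent standard exponential. Given these as well, the other $T_\theta-T$ are exponential with rates $\pi(\theta)$.

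By the law of large numbers, $O^+/p\to2b$ in probability, where $b=E\{\xi\tanh\xi\}>0$ for a standard normal $\xi$.

Put $Y_k(\theta)=U_k'(\theta-\widehat\theta)$. A candidate $\theta$ beats $\widehat\theta$ in the $k$th refit only if $T_\theta\le Te^{Y_k(\theta)}$. This has conditional probability at most $\pi(\theta)T(e^{Y_k(\theta)}-1)_+$. So $\widehat O_V\ge0$, and

$$E\{\widehat O_V\mid\text{data},\widehat\theta,T\}\le2T\sum_k\sum_\theta\pi(\theta)Y_k(\theta)^2e^{|Y_k(\theta)|}. \tag{5.4}$$

Let $D_k$ be the diagonal matrix giving the fraction of each group that lies in $F_k$. It has trace $p/V$ and diagonal entries within $1/m$ of $v$, so

$$\operatorname{tr}(vI-D_k)^2\le\frac{2p}{Vm}.$$

We can write $Z_k=D_kZ+\zeta_k$, with $\zeta_k$ Gaussian, independent of $Z$, and of covariance at most $D_k$.

Given $Z$, let $\theta$ and $\widehat\theta$ be independent draws from $\pi$. The coordinates of their difference are independent, symmetric, and bounded by 2. Let $\mathcal G$ be the event that every coordinate of $Z$ has square at most $m$; its probability tends to one. On $\mathcal G$ the preceding facts give

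$$E\{e^{tY_k(\theta)}\mid Z\}\le\exp(Ct^2p/V)\qquad\text{for all real }t.$$

Since $p/V\le L$, it follows that $E\{Y_k^2e^{|Y_k|}\mid Z\}\le C_Lp/V$ on $\mathcal G$. By (5.4),

$$E\{\widehat O_V1_{\mathcal G}\mid T\le\tau\}\le2\tau C_Lp.$$

Take $\tau=b/(8C_L)$. Conditionally on $T\le\tau$, Markov's inequality shows that $\widehat O_V\le bp/2$ and $O^+\ge bp$ hold together with probability at least $1/2-o(1)$. The conditioning event has probability $1-e^{-\tau}$. ∎

*Remark E.* For the rule in (a), $O^+$ is either zero or about $4p$, each with probability near one half. Theorem 2 applies to this rule, so with $V$ in the right range cross-validation detects which value occurred. An exact knowledge of the covariance penalty $\Omega$ would miss $O^+$ by about $2p$.

## 6. THE NONPARAMETRIC BOOTSTRAP

In this section the design is fixed, so $G=I$. Let $\sigma_i^2=\operatorname{var}\epsilon_i$ and $\Gamma=\sum\sigma_i^2x_ix_i'$. A bootstrap sample is described by multinomial counts $N=(N_1,\ldots,N_n)$, and $\theta^*$ is the fit (2.2) with weights $N_i$. To avoid singular resamples we set $\theta^*=\widehat\theta$ whenever $\sum N_ix_ix_i'$ has an eigenvalue below $1/2$.

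With infinitely many replications, the estimates in section 6 of Efron (2004), summed over cases, have the form

$$\widehat O_{\rm boot}=-E_*\sum_iu(N_i)Q_i(\theta^*), \tag{6.1}$$

where $E_*$ averages over $N$. His $\widehat\omega^{(\rm boot)}$ has $u(j)=j-1$, and his $\widehat\omega^{(0)}$ has $u(j)=1-1\{j=0\}/P\{N_1=0\}$. Both satisfy

$$|u(j)|\le K(1+j),\qquad E_*u(N_1)=0,\qquad|E_*N_1u(N_1)-1|\le1/n. \tag{6.2}$$

The conjectured Rao–Blackwell relation says that averaging (6.1) over the model gives approximately $\Omega$.

To state what does happen, apply the same rule, with the same penalty, to Gaussian data having the same means and variances $s\sigma_i^2$. Define

$$\omega(s)=\frac2s\sum_i\operatorname{cov}(\widehat\mu_i,y_i). \tag{6.3}$$

When the $\sigma_i$ equal $\sigma$, this is $2\sigma^2$ times the degrees of freedom at noise variance $s\sigma^2$.

*Theorem 4.* Assume a fixed design, (C1)–(C3), and (6.2). There are numbers $\alpha_1=1+O(\sqrt\gamma)$ and $\alpha_2=2+O(\sqrt\gamma)$ such that

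$$\Omega=\omega(\alpha_1)+O(p\sqrt\gamma),\qquad E\widehat O_{\rm boot}=\omega(\alpha_2)+O(p\sqrt\gamma). \tag{6.4}$$

Moreover,

$$E\widehat O_{\rm boot}\ge\Omega/\sqrt2-Cp\sqrt\gamma. \tag{6.5}$$

The proof uses a normal approximation in the manner of Bonis (2020) and Fang and Koike (2023). We prove the version needed. From here on $\xi\sim\mathrm N(0,I_p)$.

*Lemma 3.* Let $X=\sum_{i=1}^nX_i$ be a sum of independent centered vectors in $\mathbb R^p$ whose covariance $\Sigma$ has eigenvalues in $[c,C]$. Put $\kappa^2=\sum E|X_i|^4$. If $\Phi$ is convex and its subgradients at $z$ have length $\lesssim|z|+\sqrt p$, then

$$|E\Phi(X)-E\Phi(\Sigma^{1/2}\xi)|\lesssim\kappa\sqrt p\,\log n.$$

*Proof.* We may take $\Sigma=I$. For $t>0$ put $\tau^2=e^{2t}-1$ and

$$F(z)=E\Phi(e^{-t}(z+\tau\xi)),\qquad J=e^{-t}\nabla\Phi(e^{-t}(X+\tau\xi)).$$

Then $\|J\|_2\lesssim e^{-t}\sqrt p$, and the Ornstein–Uhlenbeck equation gives

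$$\frac d{dt}EF(X)=E\{\operatorname{tr}\nabla^2F(X)-X'\nabla F(X)\}=E\,J'(\xi/\tau-X).$$

Let $d_i=X_i^\dagger-X_i$, with $X_i^\dagger$ an independent copy, and let $\bar d_i=d_i1\{|d_i|\le\tau\}$. Define $\rho_i$ by

$$\exp\{\xi'\bar d_i/\tau-|\bar d_i|^2/(2\tau^2)\}=1+\xi'\bar d_i/\tau+\rho_i.$$

Exchangeability gives $E\,\bar d_i'\{\nabla F(X)+\nabla F(X+d_i)\}=0$. By the Gaussian shift formula this reads

$$E\{J'\bar d_i(2+\xi'\bar d_i/\tau+\rho_i)\}=0.$$

Also $EJ'X=-EJ'\sum d_i$. Therefore

$$2\frac d{dt}EF(X)=E\,J'\Big\{2\sum(d_i-\bar d_i)+\Big(2I-\sum\bar d_i\bar d_i'\Big)\frac\xi\tau-\sum\bar d_i\rho_i\Big\}. \tag{6.6}$$

The first vector in braces is a sum of independent symmetric terms, with second moment $\lesssim\kappa^2/\tau^2$.

The matrix $2I-\sum\bar d_i\bar d_i'$ has total variance $\lesssim\kappa^2$. Its mean is positive semidefinite, with norm at most 2 and trace $\lesssim\kappa^2/\tau^2$. So the second vector has second moment $\lesssim\kappa^2(\tau^{-2}+\tau^{-4})$.

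For the third put $q_{ij}=\bar d_i'\bar d_j/\tau^2\in[-1,1]$. Its second moment is

$$\tau^2\sum_{i,j}E\,q_{ij}(e^{q_{ij}}-1-q_{ij}).$$

The diagonal terms total $O(\kappa^2/\tau^2)$. For $i\ne j$ the variable $q_{ij}$ is symmetric, so the expectation is $Eq_{ij}(\sinh q_{ij}-q_{ij})\le Eq_{ij}^4$. These terms total at most

$$\tau^{-4}\sum_{i\ne j}E\,|\bar d_i|^2(\bar d_i'\bar d_j)^2\lesssim\kappa^2/\tau^4.$$

Thus (6.6) is $O\{\kappa\sqrt p\,e^{-t}(\tau^{-1}+\tau^{-2})\}$, and its integral over $t\ge1/n$ is $O(\kappa\sqrt p\log n)$. At $t=1/n$ the gradient bound gives $|EF(X)-E\Phi(X)|\lesssim p/\sqrt n$. This is at most a constant times $\kappa$, because $\kappa^2\ge p^2/n$. ∎

*Proof of Theorem 4.* Take $\Phi$ from (3.2) and let $\psi(t)=E\Phi(t\Gamma^{1/2}\xi)$. This function is convex. For $t>0$ it is differentiable, hence continuously so, because $\Phi$ is differentiable almost everywhere. We have

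$$\omega(t^2)=2\psi'(t)/t,\qquad0\le\psi'(t)\lesssim p\quad(1/2\le t\le2). \tag{6.7}$$

Call $N$ *regular* if

$$\Big\|\sum_i\{f(N_i)-E_*f(N_1)\}A_i\Big\|\le C\gamma \tag{6.8}$$

for $f(j)=j$, $u(j)$, $j^2$, $ju(j)$, and $u(j)^2$, both with $A_i=x_ix_i'$ and with $A_i=\sigma_i^2x_ix_i'$.

Irregular resamples have probability at most $n^{-10}$. To see this, first take the counts independent Poisson(1) and truncate them at $\log n$, which alters them with probability smaller than any power of $1/n$. Then (2.5) applies with $\nu\lesssim h$ and $b\lesssim h\log^2n$. It bounds the deviations by $C(\sqrt{h\log n}+h\log^3n)\lesssim\gamma$, except with probability $n^{-12}$. The truncated Poisson means differ from the binomial means by $O(n^{-1}\log^2n)$. Conditioning on $\sum N_i=n$ multiplies probabilities by $O(\sqrt n)$.

Put $Z_N=\sum N_is_i$ and $U=\sum u(N_i)s_i$. Expanding (6.1),

$$\widehat O_{\rm boot}=E_*\Big\{2U'\theta^*-\theta^{*\prime}\Big(\sum u(N_i)x_ix_i'\Big)\theta^*\Big\}.$$

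By Lemma 1 the expression in braces has $L^1$ norm $O(n^4)$ for every $N$, so irregular resamples are negligible. For regular ones the quadratic term has expectation $O(\gamma p)$. Hence

$$E\widehat O_{\rm boot}=2EE_*\{U'\theta^*;\ N\text{ regular}\}+O(\gamma p). \tag{6.9}$$

For regular $N$ the weighted Gram matrix is within $C\gamma$ of $I$. So $\theta^*$ attains the maximum defining $\Phi(Z_N)$ to within $C\gamma(|Z_N|^2+p)$. For every real $r$, then,

$$rU'\theta^*\le\Phi(Z_N+rU)-\Phi(Z_N)+C\gamma(|Z_N|^2+p). \tag{6.10}$$

Let $|r|\le\sqrt\gamma$. Given a regular $N$, the vector $Z_N+rU$ is a sum of independent centered terms. By (6.2) and (6.8) its covariance is within $C\gamma$ of $t_r^2\Gamma$, where

$$t_r=\{2+2r+r^2E_*u(N_1)^2\}^{1/2}=\sqrt2+r/\sqrt2+O(r^2).$$

Both matrices are bounded below, so their square roots also differ by $O(\gamma)$. In Lemma 3 we have $\kappa^2\lesssim h\sum(1+N_i)^4|x_i|^2$, whence $E_*\kappa\lesssim\sqrt{hp}$. Averaged over regular $N$, therefore,

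$$E\Phi(Z_N+rU)=\psi(t_r)+O(\gamma p).$$

Insert this in (6.10) with $r=\pm\sqrt\gamma$, and use (6.9) and the convexity of $\psi$:

$$\sqrt2\,\psi'(t_{-\sqrt\gamma})-Cp\sqrt\gamma\le E\widehat O_{\rm boot}\le\sqrt2\,\psi'(t_{\sqrt\gamma})+Cp\sqrt\gamma.$$

Continuity of $\psi'$ and (6.7) give the second half of (6.4). The first half follows in the same way from $\Omega=2EZ'\widehat\theta$ and the inequality $rZ'\widehat\theta\le\Phi((1+r)Z)-\Phi(Z)$.

Finally, $\psi'$ is nondecreasing, so $\sqrt s\,\omega(s)$ is nondecreasing. With (6.4) this proves (6.5). ∎

For a linear rule $\omega(s)$ is constant, and Theorem 4 proves the summed form of the conjecture. Under model search the conjecture fails, even for $p=1$. Table 1 gives limits in the layout of Section 5. A charge of $\lambda$ per nonzero mean produces hard thresholding, for which $\omega(s)=2p\,P\{\chi_3^2>\lambda/s\}$. The constraint $\theta\in\{-1,1\}^p$ gives $\omega(s)=2p\sqrt{2/(\pi s)}$.

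*Table 1. Limiting Degrees of Freedom per Predictor, With All True Means Zero*

| Rule | True, $\Omega/2p$ | Bootstrap, $E\widehat O_{\rm boot}/2p$ | Ratio |
|---|---|---|---|
| Ordinary least squares | 1 | 1 | 1 |
| Best subset, $\lambda=2$ ($C_p$) | .572 | .801 | 1.40 |
| Best subset, $\lambda=4$ | .261 | .572 | 2.19 |
| Best subset, $\lambda=9$ | .029 | .212 | 7.25 |
| Best sign vector | .798 | .564 | $1/\sqrt2$ |

The ratio for best subset selection tends to infinity with $\lambda$. The last line shows that the constant in (6.5) cannot be improved.

*Remark F.* The factor 2 is the limit of $E_*N_i^2$, which is why the choice of $u$ makes no difference. A resemblance between the bootstrap and half-sampling was noted by Efron (1983). For Gaussian data, Oliveira et al. (2021) showed that adding noise leads to an estimate of risk at an inflated variance. Theorem 4 shows that resampling cases has the same effect on discontinuous fits, without normality.

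## 7. SUMMARY

The resampling methods considered here differ in how much they inflate the noise variance: by the fraction $1/(V-1)$ for $V$-fold cross-validation, and by the fraction 1 for the bootstrap. Under (C1)–(C3) the conclusions are as follows.

- With balanced folds and $\sqrt p\ll V\ll p$, corrected cross-validation estimates the realized net optimism of every global minimizer to within $o_P(p)$. It needs no estimate of the error variances.
- With $V$ of order $\sqrt p$ or less, the inflation can carry the fit across a threshold that the original data did not cross.
- With $V$ of order $p$ or more, the refits can fail to reveal the search.
- In a fixed design the nonparametric bootstrap estimates, on average, the degrees of freedom at about twice the noise variance. Up to $o(p)$ it can understate the covariance penalty by the factor $1/\sqrt2$ but no more, and it can overstate it by any factor.

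These results concern squared error and global minimizers; stepwise and other greedy searches are not covered. Accuracy is measured against $p$, so the bounds say little about a very sparse fit whose optimism is far smaller. The rule-free term $O_0$ is not estimated. The range of $V$ is sharp, but we do not know whether the rate $p^{7/8}$ within it can be improved.
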